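# THE PRICE OF THE GATE: NEAR-TIGHT SAMPLE BOUNDS FOR GATED VALUE ESTIMATION IN DETERMINISTIC EPISODIC MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper quantifies the offline data required when a gate makes the strength of Kullback–Leibler regularization depend on the behavioral policy. We study estimation of the regularized optimal value of the initial state from behavioral episodes, in undiscounted deterministic MDPs with $S$ states and returns in $[0,1]$. The behavioral policy is known and takes values in a fixed finite set of full-support distributions on which the gate is positive. If the gate is constant on this set, $O(\varepsilon^{-2})$ episodes are known to give accuracy $\varepsilon$ for every $S$. We prove that once the gate takes two values, however close, every estimator needs $\Omega(S/\log^4 S)$ episodes at a sufficiently small constant accuracy. This holds at horizon $O(\log S)$ and is tight up to the logarithmic factor. If the transitions are known and the horizon lies between $C\log S$ and $S^{o(1)}$, we show that the optimal exponent of $S$ is
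$$1-(1+o(1))\frac{\log\coth\frac1{4\tau}}{\log(1/\varepsilon)}$$
as first $S\to\infty$ and then $\varepsilon\to0$, where $\tau$ is the smallest regularization weight.

## 1 INTRODUCTION

Offline reinforcement learning commonly penalizes the Kullback–Leibler (KL) divergence from the behavioral policy $\pi^b$. Anonymous (2027) replaces the fixed penalty weight $\beta$ by $\beta\Phi(\pi^b_s)$, where the *gate* $\Phi$ is small in states with nearly uniform behavior. That work places the gated value between the regularized and the optimal value. It also proves a sample bound for gated Q-learning of the same form as a classical bound for Q-learning. The bound is at least linear in the number of states.

Linear dependence is natural when the whole Q-table is wanted. Often much less is wanted, such as the value of the initial state or the first decision. Here a fixed weight has a particular advantage. In a deterministic episodic environment, its value is a function of a single expectation over behavioral episodes. It can therefore be estimated with a sample size that does not depend on the number of states. This leads to our question:

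*Can the guarantee for gated regularization be improved in the same way, and if not, how many episodes does the gate cost?*

We show that the advantage is lost for every gate that takes two different positive values on full-support distributions. This includes the entropy gate and every other continuous gate. Distribution shift is not the cause, since the trajectory importance weights in our examples are bounded by a constant.

**Related Literature.** Geist et al. (2019) develop the theory of regularized MDPs. Li et al. (2021) and Peng (2026) give sharp bounds for the Q-learning algorithm. Our lower bounds apply to all estimators.

**Regularization.** The formula for a fixed weight comes from path-integral and linearly solvable control (Kappen, 2005; Todorov, 2006). Mai et al. (2015) observe in route choice that state-dependent weights make the value equations nonlinear. Vassoyan et al. (2025) weight the KL penalty by a power of the normalized negentropy of a language model. Their environment is deterministic and undiscounted, with known transitions and binary returns.

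The closest statistical results are those of Ji et al. (2026), Hao et al. (2026) and Liu (2026a;b), who study policy learning with a fixed weight. The lower bounds of Liu (2026b) are linear in the number of state-action pairs and use stochastic transitions. For our task, no such bound is possible with a fixed weight. To our knowledge, no sample separation between gated and ungated values was known.

**Functional Estimation.** We use moment matching (Lepski et al., 1999; Valiant & Valiant, 2011; Wu & Yang, 2019). Rates $S^{1-1/k}$ arising from $k$-fold collisions appear in Rényi entropy estimation (Acharya et al., 2017). Exponents $1-\Theta(1/\log(1/\varepsilon))$ appear for linear regression and for value estimation in linear bandits (Kong & Valiant, 2018; Kong et al., 2020). We treat nested problems of growing depth and identify the constant in the exponent. We also borrow hidden subsets of states from Foster et al. (2022), polynomials in the inverse size of a random range from Zhandry (2012), and Taylor truncation in a zero-free region from Barvinok (2016).

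**Contribution.** In the deterministic, undiscounted model of Section 2, with a non-constant positive gate, we prove the following.

- With unknown transitions, a small fixed accuracy, and horizon at least $C\log S$, the number of episodes required is $S$ up to a factor $O(\log^4S)$ (Theorem 3.1).
- With known transitions and horizon between $C\log S$ and $S^{o(1)}$, the deviation of the exponent of $S$ from one is determined to leading order as $\varepsilon\to0$. It depends only on the smallest weight (Theorem 3.2).
- The gated value has a series expansion whose geometric rate is independent of the horizon (Theorem 2.1).
- Both lower bounds extend to the gated policy at the initial state. The polynomial dependence on $S$ disappears if the learner can choose actions (Corollaries 3.1 and 3.2).

**Notation.** The action set $\mathcal A$ is finite with $|\mathcal A|\ge2$, and $\Delta(\mathcal A)$ is its simplex. We write $\pi^b_s=\pi^b(\cdot|s)$ and $Q_s=Q(s,\cdot)$. The extreme entries of $p\in\Delta(\mathcal A)$ are $p_{\min}$ and $p_{\max}$. Without a superscript, $\pi$ is the circle constant. Positive constants $c,C$ depend only on the triple $(\beta,\Phi,\mathcal P)$ defined below, and $c_k,C_k$ may also depend on $k$. Their values can change between occurrences.

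**Structure.** Section 2 defines the problem and gives the expansion. Section 3 states the sample bounds, and Section 4 discusses their scope. Appendix A lists the standard facts that we use, and Appendix B contains the proofs.

## 2 PROBLEM SETUP AND VALUE EXPANSION

A gate is a map $\Phi:\Delta(\mathcal A)\to[0,1]$ that equals zero at the uniform distribution and one at point masses. Fix a gate, a weight $\beta>0$, and a finite set $\mathcal P\subset\Delta(\mathcal A)$ of full-support distributions on which $\Phi>0$. Define
$$\tau=\beta\min_{p\in\mathcal P}\Phi(p),\qquad \rho=\tanh\frac1{4\tau}.$$
We call the gate *non-constant* if it takes at least two values on $\mathcal P$.

An *instance* of horizon $H$ has a state space $\mathcal S$ divided into layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$, and deterministic transitions $s_{t+1}=f(s_t,a_t)$. Its rewards $r(s,a)\ge0$ are deterministic, and every episode has return $G=\sum_t r(s_t,a_t)\le1$. Its behavioral policy satisfies $\pi^b_s\in\mathcal P$ for all $s$. Let $\mathbb E_b$ denote expectation over a behavioral episode, and let $\mu(s)$ be the probability that this episode visits $s$.

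For $\lambda:\mathcal S\to(0,1/\tau]$, define backward in time
$$V^\lambda(s)=\max_{\nu\in\Delta(\mathcal A)}\Big\{\langle\nu,Q^\lambda_s\rangle-\frac{D_{KL}(\nu\|\pi^b_s)}{\lambda(s)}\Big\}=\frac1{\lambda(s)}\log\big\langle\pi^b_s,e^{\lambda(s)Q^\lambda_s}\big\rangle. \tag{1}$$
Here $Q^\lambda(s,a)=r(s,a)+V^\lambda(f(s,a))$, and the value after the last layer is zero. The *gated* values $V^\Phi,Q^\Phi$ and the maximizing policy $\pi^\Phi$ correspond to $\lambda(s)=1/\tau_s$, where $\tau_s=\beta\Phi(\pi^b_s)$.

**Definition 2.1** (Sample Complexity). *An estimator receives the layers, $\pi^b$, and $n$ independent behavioral episodes with their states, actions and rewards. Let $n_{\rm unk}(S,H,\varepsilon)$ be the least $n$ for which some estimator is within $\varepsilon$ of $V^\Phi(s_0)$ with probability at least $2/3$, on every instance with at most $S$ states and horizon at most $H$. Define $n_{\rm kn}(S,H,\varepsilon)$ in the same way for estimators that also receive $f$.*

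### 2.1 Constant Gates

The following consequence of the path-integral formula is known and serves as our baseline.

**Proposition 2.1.** *If $\Phi$ is constant on $\mathcal P$, then*
$$V^\Phi(s_0)=\tau\log\mathbb E_b\,e^{G/\tau},\qquad \pi^\Phi(a|s_0)=\frac{\mathbb E_b[e^{G/\tau}\mathbb 1\{a_0=a\}]}{\mathbb E_b\,e^{G/\tau}}.$$
*For $\varepsilon\le1$, both can be estimated to accuracy $\varepsilon$ from $C\varepsilon^{-2}$ episodes, for all $S$ and $H$.*

### 2.2 General Gates

For a general gate, a single episode must be replaced by several episodes that share prefixes.

**Definition 2.2** (Pattern). *A pattern of size $j$ assigns to each $l\in\{2,\dots,j\}$ a parent $i_l<l$ and a time $t_l$ with $t_{i_l}\le t_l<H$, where $t_1=0$. It generates episodes $\xi_1,\dots,\xi_j$ as follows. The first is a behavioral episode. Episode $\xi_l$ copies $\xi_{i_l}$ up to its state $\sigma_l$ at time $t_l$, and then continues independently under $\pi^b$.*

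**Theorem 2.1** (Expansion of the Value). *For every instance and every $\lambda:\mathcal S\to(0,1/\tau]$, we have $V^\lambda(s_0)=\frac12+\sum_{m\ge1}v_m$, where:*

*(i) $|v_m|\le\pi\tau\rho^m$.*

*(ii) $v_m$ is a sum of at most $C_mH^{m-1}$ terms*
$$\mathbb E\Big[F(\xi_1,\dots,\xi_j)\prod_{l=2}^j\lambda(\sigma_l)\Big], \tag{2}$$
*each with a pattern of size $j\le m$ and a function $|F|\le C_m$ of the recorded episodes. The patterns and functions are determined by $\tau$, $H$ and $\pi^b$.*

The rate in (i) is free of the horizon because every update (1) preserves the same strip in the complex plane.

## 3 SAMPLE COMPLEXITY OF GATING

**Theorem 3.1** (Unknown Transitions). *Let the gate be non-constant. There is $\varepsilon_0>0$, depending only on $(\beta,\Phi,\mathcal P)$, such that for all $S\ge C$, $H\ge C\log S$ and $\varepsilon\le\varepsilon_0$,*
$$\frac{cS}{\log^4S}\le n_{\rm unk}(S,H,\varepsilon)\le C\varepsilon^{-(5+4/\tau)}S.$$

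The lower bound is exponential in the horizon of the hard instances. It applies, for example, to the entropy gate with $\mathcal P=\{(0.9,0.1),(0.91,0.09)\}$ and any $\beta$.

In the hard instances, the value depends on whether the rewards of different actions at the same state are correlated. This is visible only when two episodes meet at that state. We place such states behind random deterministic networks of hidden width. The widths are drawn so that the information carried by meetings almost cancels.

If the transitions are known, as when states are token prefixes, meetings can be reweighted correctly and polynomially fewer episodes suffice.

**Theorem 3.2** (Known Transitions). *Let $k\ge2$ be an integer.*

*(i) If $\varepsilon\ge\varepsilon_k:=3\pi\tau\rho^{k+1}/(1-\rho)$, then for all $S$ and $H$,*
$$n_{\rm kn}(S,H,\varepsilon)\le C_k\big(H^2S^{1-1/k}+H^{2k}\big).$$

*(ii) If the gate is non-constant, $\varepsilon\le ck^{-2}\rho^k$, $S\ge C_k$ and $H\ge C\log S$, then*
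$$n_{\rm kn}(S,H,\varepsilon)\ge c_kS^{1-1/k}.$$

*Consequently, for a non-constant gate and $C\log S\le H\le S^{o(1)}$, the lower and upper limits of $\log n_{\rm kn}/\log S$ as $S\to\infty$ are both*
$$1-(1+o(1))\frac{\log(1/\rho)}{\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0. \tag{3}$$

The leading term in (3) does not depend on how much the gate varies. By Proposition 2.1, the exponent is zero when the gate does not vary.

**Corollary 3.1** (First Decision). *The lower bounds of Theorems 3.1 and 3.2 also hold, with different constants, for estimating $\pi^\Phi(a|s_0)$ for a given action $a$.*

**Corollary 3.2** (Chosen Actions). *Suppose that the learner may choose the actions in its episodes, with $f$ and $r$ unknown. Then, for every $k\ge2$ and every $S$, it can estimate $V^\Phi(s_0)$ to accuracy $\varepsilon_k$ with probability $2/3$ from $C_kH^{2k}$ episodes.*

At fixed accuracy, the hard instances of Theorem 3.1 can thus be solved with polylogarithmically many interactive episodes, but they require nearly linearly many logged ones.

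## 4 LIMITATIONS & CONCLUSION

**Limitations.** Our results concern the value and policy at the initial state. They do not contradict the guarantees of Anonymous (2027), which concern the entire Q-table in a discounted ergodic model. The accuracy $\varepsilon_0$ is small when the gate values are close, and we have not optimized the constants $C_k$.

The separation also requires weak discounting. Since (1) is nonexpansive, a discount $\gamma$ changes the value by at most $(1-\gamma)H$. Our bounds on value estimation therefore persist, up to a factor two in the accuracy, when $(1-\gamma)H\le\varepsilon/2$. We claim no separation for a fixed $\gamma<1$ or for stochastic transitions, where Proposition 2.1 fails.

**Conclusion.** In deterministic episodic environments, a fixed KL weight allows the initial value to be estimated with a sample size independent of the number of states. With any non-constant positive gate and a small fixed accuracy, the linear dependence can be improved by at most logarithmic factors. Knowledge of the transitions gives the polynomial improvement in (3).

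**Outlook.** The exact logarithmic factor and the dependence on $\varepsilon$ in Theorem 3.1 remain open. So does the factor $k^2$ between the accuracies in Theorem 3.2.

## A AUXILIARY RESULTS

Equation (1) is the Gibbs variational formula. It gives
$$\pi^\Phi(a|s)=\pi^b(a|s)\,e^{(Q^\Phi(s,a)-V^\Phi(s))/\tau_s}.$$
It also shows that $V^\lambda$ is nondecreasing in $\lambda$, and that $V^\lambda,Q^\lambda\in[0,1]$ at reachable states. We ignore unreachable states in all upper bounds.

**Lemma A.1** (Markov's Polynomial Inequality; see DeVore & Lorentz, 1993). *A real polynomial $R$ of degree at most $K$ satisfies $\max_{[0,b]}|R'|\le(2K^2/b)\max_{[0,b]}|R|$.*

**Lemma A.2** (Poisson Kernel and Beta Integral). *For $0<a<b$, $x>0$ and $\alpha\in(0,1)$,*
$$\frac1{\frac{a+b}2-\frac{b-a}2\cos\theta}=\frac1{\sqrt{ab}}\Big(1+2\sum_{j\ge1}\Big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\Big)^j\cos j\theta\Big),$$
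$$x^\alpha=\frac{\sin\pi\alpha}\pi\int_0^\infty t^{\alpha-1}\Big(1-\frac t{x+t}\Big)dt.$$

**Lemma A.3** (Testing and Data Processing). *For probability measures $P,P'$, the two error probabilities of any test sum to at least $1-\mathrm{d_{TV}}(P,P')$. For any event $E$ with $P'(E)>0$, we have $D_{KL}(P\|P')\ge P(E)\log(1/P'(E))-\log2$.*

## B PROOFS

### B.1 Proofs of Section 2

*Proof of Proposition 2.1.* Equation (1) becomes the linear recursion
$$e^{V^\Phi(s)/\tau}=\sum_a\pi^b(a|s)\,e^{r(s,a)/\tau}\,e^{V^\Phi(f(s,a))/\tau}.$$
Unrolling it gives both formulas. Since $e^{G/\tau}\in[1,e^{1/\tau}]$, both are Lipschitz functions of expectations of bounded variables. Empirical means and Chebyshev's inequality finish the proof. □

*Proof of Theorem 2.1.* (i) For complex $|z|<1/\rho$, let
$$h_z(G)=2\tau\operatorname{artanh}\Big(z\tanh\frac{G-1/2}{2\tau}\Big).$$
The argument of artanh lies in the open unit disc. Hence $h_z(G)$ is holomorphic in $z$ and lies in the strip $\Sigma=\{v:|\operatorname{Im}v|<\pi\tau/2\}$. Moreover, $h_0(G)=0$ and $h_1(G)=G-\frac12$.

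For an action string $x$ of length $H$, set $U_z(x)=h_z(G(x))$. For a shorter string leading to state $s$, set
$$U_z(x)=\frac1{\lambda(s)}\operatorname{Log}\sum_a\pi^b(a|s)\,e^{\lambda(s)U_z(xa)}, \tag{4}$$
using the principal logarithm. For $0<\lambda\le1/\tau$, the map $v\mapsto e^{\lambda v}$ sends $\Sigma$ bijectively onto the sector $\{\zeta\ne0:|\arg\zeta|<\lambda\pi\tau/2\}$. This sector is convex because its half-angle is at most $\pi/2$. By backward induction, every $U_z(x)$ is well defined, holomorphic and in $\Sigma$, with $U_0(x)=0$.

The real update commutes with adding constants, so $U_1(\emptyset)=V^\lambda(s_0)-\frac12$. Write $U_z(x)=\sum_{m\ge1}v_m(x)z^m$ and $v_m=v_m(\emptyset)$. For $0<b<1/\rho$,
$$|v_m|\,b^m=\frac1\pi\Big|\int_0^{2\pi}\operatorname{Im}U_{be^{\mathrm i\theta}}(\emptyset)\,e^{-\mathrm im\theta}\,d\theta\Big|\le\pi\tau.$$
Letting $b\uparrow1/\rho$ proves (i).

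(ii) The degree-$d$ Taylor term of $Q\mapsto\log\langle\pi^b_s,e^Q\rangle$ is a homogeneous polynomial. Since $\pi^b_s$ has full support, this term can be written as
$$\mathbb E\Big[\chi_{d,s}(a^1,\dots,a^d)\prod_{i=1}^dQ(a^i)\Big],$$
with independent $a^i\sim\pi^b_s$. The function $\chi_{d,s}$ depends only on $d$ and $\pi^b_s$. As $\mathcal P$ is finite, $|\chi_{d,s}|\le C_d$.

Let $x$ have length $t$. Expand (4), unroll its linear term, and compare coefficients of $z^m$. This gives
$$v_m(x)=\mathbb E_x\big[[z^m]h_z(G)\big]+\sum_{u=t}^{H-1}\sum_{d=2}^m\ \sum_{\substack{m_1+\dots+m_d=m\\ m_i\ge1}}\mathbb E_x\Big[\lambda(s_u)^{d-1}\chi_{d,s_u}(a^1,\dots,a^d)\prod_{i=1}^dv_{m_i}(x_ua^i)\Big]. \tag{5}$$
Here $x_u$ is a behavioral extension of $x$ to length $u$, it leads to $s_u$, and the $a^i$ are independent draws from $\pi^b_{s_u}$.

We show by induction on $m$ that $v_m(x)$ has the form in (ii), with $\xi_1$ starting from $x$, all fork times at least $t$, and the same list of terms for all $x$ of length $t$. The first term of (5) is a pattern of size one. In each other term, insert the representations of the $v_{m_i}(x_ua^i)$, generated conditionally independently.

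For $i\ge2$, regard the first episode of the $i$-th pattern as a fork at time $u$ from the first episode of the first pattern. These $d-1$ forks account for the factor $\lambda(s_u)^{d-1}$. All other forks occur after time $u$. The result is therefore a pattern, of size at most $\sum_im_i=m$. Each choice of $(u,d,m_1,\dots,m_d)$ gives at most $C_mH^{m-d}$ terms. Since $d\ge2$, there are at most $C_mH^{m-1}$ terms in total. □

### B.2 Proofs of Section 3: Lower Bounds

Choose $p,q\in\mathcal P$ with $\tau=\beta\Phi(p)<\tau':=\beta\Phi(q)$. Put $\alpha=\tau/\tau'\in(0,1)$ and $M=e^{1/\tau}$.

Both constructions begin with the same tree, familiar from Tunstall coding. Given $J\ge2$, its states are the action strings whose probability under independent draws from $q$ exceeds $1/J$. They have behavior $q$ and zero rewards. An *exit* is a one-letter extension of such a string whose probability is at most $1/J$.

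The exit probabilities $\mu_i$ sum to one and lie in $(q_{\min}/J,1/J]$. Thus there are at most $J/q_{\min}$ exits, there are fewer internal states than exits, and the depth is at most $C\log J$.

Each exit is the root of its own *component*. Episodes that finish a component early continue along a shared reward-free chain with one state per layer. Since the weight is constant in the tree,
$$e^{V^\Phi(s_0)/\tau'}=\sum_i\mu_iY_i,\qquad Y_i=e^{V^\Phi(\text{exit }i)/\tau'}\in[1,M]. \tag{6}$$

**Lemma B.1.** *Draw the components independently from one of two laws, labelled $+$ and $-$, with the same states and behavioral policy. Suppose that $|\mathbb E_+Y-\mathbb E_-Y|\ge g>0$ and $J\ge160M^2/g^2$. If the two resulting laws of the estimator's input are within $1/10$ in total variation, then no estimator attains accuracy $\varepsilon<\tau'g/(4M)$ with probability $2/3$ on all these instances.*

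*Proof.* The sum in (6) has variance at most $M^2/J$. Under either law it is within $g/4$ of its mean with probability at least $9/10$. The two corresponding ranges of $V^\Phi(s_0)$ are at least $\tau'g/(2M)>2\varepsilon$ apart. An accurate estimator would give a test whose errors sum to at most $2(\frac13+\frac1{10})<\frac9{10}$. This contradicts Lemma A.3. □

*Proof of the lower bound in Theorem 3.1.* Let $K=\lceil C\log S\rceil$, with $C$ large enough that $2^{-K}\le S^{-3}$ and $q_{\max}^K\le S^{-3}$. Put $w_0=16K^2$ and $W=w_0^2$.

**Step 1: weights on the widths.** We claim that there are real numbers $\ell_w$, indexed by the integers $w_0\le w\le W$, such that
$$\|\ell\|_1\le2,\qquad \sum_w\ell_wR(1/w)=R(0)\quad\text{for all polynomials $R$ of degree at most $K$}. \tag{7}$$
Every point of $[0,1/w_0]$ is within $w_0^{-2}$ of some $1/w$. By Lemma A.1, the maximum $\|R\|$ of $|R|$ on this interval satisfies
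$$\|R\|\le\max_w|R(1/w)|+\frac{2K^2}{w_0}\|R\|.$$
Hence $|R(0)|\le2\max_w|R(1/w)|$. The Hahn–Banach theorem extends the functional $(R(1/w))_w\mapsto R(0)$ to all vectors without increasing its norm. This proves (7). Taking $R=1$ gives $\sum_w\ell_w=1$.

**Step 2: the component.** The root is followed by $K$ layers, each with $W$ labelled states. The last layer has behavior $p$. All earlier states have behavior $q$ and zero rewards.

Draw a width $w$ with probability $|\ell_w|/\|\ell\|_1$. In each layer, independently choose a uniformly random set of $w$ active states. Send each state-action pair before the last layer to an independent uniform active state of the next layer. These choices are made once, so the instance is deterministic.

The rewards in the last layer have one of two types.

- Type I: each state-action pair receives an independent fair bit.
- Type II: each state receives an independent fair bit, shared by all its actions.

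Under $+$, use type I if $\ell_w>0$ and type II otherwise. Under $-$, exchange the types.

A component has at most $CK^5$ states. We can thus take $J=cS/K^5$, and the horizon is $O(\log S)$.

**Step 3: separation of the values.** For a last-layer state $s$, put $X_s=\sum_ap(a)M^{r(s,a)}$, so that $e^{V^\Phi(s)/\tau'}=X_s^\alpha$. Then $Y$ is the average of $X_s^\alpha$ over the last-layer state reached by the behavioral policy. Given $w$, the rewards are independent of the transitions. The conditional mean of $Y$ is therefore $\mathbb E_{\rm I}X^\alpha$ or $\mathbb E_{\rm II}X^\alpha$, according to the type.

Strict concavity gives $X_s^\alpha\ge\sum_ap(a)M^{\alpha r(s,a)}$, with equality exactly when all rewards at $s$ agree. The right side has the same mean under both types. Hence $g_0=\mathbb E_{\rm I}X^\alpha-\mathbb E_{\rm II}X^\alpha$ is a positive constant, and
$$\mathbb E_+Y-\mathbb E_-Y=\frac{g_0\sum_w\ell_w}{\|\ell\|_1}\ge\frac{g_0}2.$$

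**Step 4: conditioning on the actions.** Let $n\le JK/(2e)$, which is at most $S$. The action sequences of the episodes are independent of the random components, because behavior within a component depends only on the layer.

A given component receives at least $K$ episodes with probability at most $(n/J)^K/K!\le2^{-K}$. Two given episodes use the same first $K$ actions within their components with probability at most $q_{\max}^K$. Thus, outside an event of probability $2/S$, every component receives fewer than $K$ episodes, and these have distinct strings of first $K$ actions. Condition on any action sequences with these properties. The observations from different components are then independent.

**Step 5: the observations in one component.** Let $\Gamma=(\Gamma_1,\dots,\Gamma_K)$, where $\Gamma_t$ partitions the episodes by their state in layer $t$. Let $b_t$ be its number of blocks, and let $e_t$ be the number of distinct state-action pairs used to enter layer $t$. For every $\Gamma$ consistent with deterministic transitions,
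$$\mathbb P(\Gamma\mid w)=R_\Gamma(1/w),\qquad R_\Gamma(y)=\prod_{t=1}^Ky^{e_t-b_t}\prod_{j=0}^{b_t-1}(1-jy)=:\sum_dR_{\Gamma,d}\,y^d.$$

Given $\Gamma$, symmetry makes the observed state labels uniform injections of the blocks into their layers. The law of the observed rewards depends only on $\Gamma_K$, the fixed last actions, and the type. Hence the conditional law of the observations given $\Gamma$ and $w$ depends on $w$ only through the type.

If all blocks of $\Gamma_K$ are singletons, both types give independent fair rewards. Let $\mathcal B$ be the set of the remaining $\Gamma$. The total variation distance between the observations under $+$ and $-$ is then at most
$$\frac1{\|\ell\|_1}\sum_{\Gamma\in\mathcal B}\Big|\sum_w\ell_wR_\Gamma(1/w)\Big|. \tag{8}$$

If $e_t=b_t$ for all $t$, induction shows that $\Gamma_t$ is the partition by action prefixes of length $t$. By Step 4, $\Gamma_K$ then consists of singletons. Therefore $R_\Gamma(0)=0$ for every $\Gamma\in\mathcal B$. By (7), only degrees above $K$ contribute to (8), which is at most
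$$\sum_\Gamma\sum_{d>K}|R_{\Gamma,d}|\,w_0^{-d}.$$

To bound these coefficients, reveal the destinations of the used pairs one at a time. There are at most $K^2$ steps. When $j<K$ states have been seen in the next layer, a step has $j$ outcomes of weight $y$ and one of weight $1-jy$. Replacing all coefficients by their absolute values gives, for $y\ge0$,
$$\sum_\Gamma\sum_d|R_{\Gamma,d}|\,y^d\le(1+2Ky)^{K^2}\le e^{2K^3y}.$$
At $y=8/w_0$ the right side is $e^K$. Thus (8) is at most $8^{-K}e^K\le2^{-K}$.

**Step 6: conclusion.** Summing over components and adding the exceptional event of Step 4, the two laws of the data are within $3/S$ in total variation. For large $S$, Lemma B.1 applies with $g=g_0/2$ and $\varepsilon_0=\tau'g_0/(9M)$. We obtain $n_{\rm unk}>JK/(2e)\ge cS/\log^4S$. □

*Proof of Theorem 3.2(ii).* Each component is now a complete $|\mathcal A|$-ary tree of depth $d$ with behavior $p$. The transitions are identical under both laws.

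Draw $\theta$ uniformly from the even multiples of $\pi/k$ in $[0,2\pi)$ under $+$, and from the odd multiples under $-$. Given $\theta$, each of the $|\mathcal A|^d$ action strings receives an independent terminal reward, which is Bernoulli with mean $u=(1-\cos\theta)/2$. We have
$$\mathbb E_\pm\cos j\theta=\begin{cases}(\pm1)^{j/k}&\text{if }k\mid j,\\0&\text{otherwise.}\end{cases} \tag{9}$$

The moments of $u$ of order below $k$ therefore agree. Any $k-1$ rewards of a component then have the same joint law under $+$ and $-$. Since the actions are independent of the rewards, the distance between the laws of the data is at most the probability that some component receives at least $k$ episodes. For $n\le J^{1-1/k}/10$, this is at most
$$n^k\sum_i\mu_i^k\le n^kJ^{1-k}\le\tfrac1{10}.$$

It remains to separate the values. Put $x=1+(M-1)u$, and for $t\ge0$ put
$$\rho_t=\frac{\sqrt{M+t}-\sqrt{1+t}}{\sqrt{M+t}+\sqrt{1+t}}=\frac{M-1}{(\sqrt{M+t}+\sqrt{1+t})^2}.$$
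Then $\rho_0=\rho$, and $\rho_t\ge\rho/(1+t)$ because $M+t\le M(1+t)$. The first identity in Lemma A.2 and (9) give
$$(\mathbb E_+-\mathbb E_-)\frac1{x+t}=\frac{4\sum_{i\text{ odd}}\rho_t^{ik}}{\sqrt{(1+t)(M+t)}}.$$
This is positive for all $t$, and it is at least $2\rho^k/(e\sqrt M)$ for $t\le1/k$. The second identity now yields
$$(\mathbb E_--\mathbb E_+)x^\alpha\ge\frac{\sin\pi\alpha}\pi\,\frac{2\rho^k}{e\sqrt M}\int_0^{1/k}t^\alpha\,dt\ge2g,\qquad g:=ck^{-2}\rho^k.$$

By Proposition 2.1, $Y=X^\alpha$, where $X$ is the behavioral average of $M^G$ in the component. Given $\theta$, the variable $X$ has mean $x$ and variance at most $M^2p_{\max}^d$. Since $X,x\ge1$, we get $\mathbb E_\pm|Y-x^\alpha|\le Mp_{\max}^{d/2}$. Choose $d\le Ck$ so that this is at most $g/2$. Then $\mathbb E_-Y-\mathbb E_+Y\ge g$.

Each component has at most $C_k$ states, so we can take $J=c_kS$. For $S\ge C_k$, the horizon is at most $C\log S$ and Lemma B.1 applies. □

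**Remark B.1.** *In both constructions, the likelihood ratio of an episode under $\pi^\Phi$ and $\pi^b$ is $\exp\big((v-V^\Phi(s_0))/\tau'+(G-v)/\tau\big)$, where $v\in[0,1]$ is the value of its first state with behavior $p$. This ratio is at most $e^{1/\tau}$.*

### B.3 Proofs of Section 3: Upper Bounds and Corollaries

We may assume $\varepsilon<1$. Let $\mathbb P_\Phi$ and $\mathbb E_\Phi$ refer to episodes of $\pi^\Phi$. The next lemma is a gated analogue of the power-law coverage bound of Liu (2026b). Its proof is a John–Nirenberg stopping argument.

**Lemma B.2.** *Let $D\in[0,1]$ be a function of the episode, and let $\delta(\varepsilon)=(\varepsilon/6)^{5+4/\tau}$. If $\mathbb E_bD\le\delta(\varepsilon)$, then $\mathbb E_\Phi D\le\varepsilon$.*

*Proof.* Let $Z_t$ be the log-likelihood ratio of the first $t$ actions under $\pi^\Phi$ and $\pi^b$. Its increments are at most $1/\tau$. From any history, the KL divergence between the two continuation laws is at most $1/\tau$. Indeed, $V^\Phi\ge0$, the remaining return is at most one, and every weight is at least $\tau$.

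Put $b=e(1+1/\tau)$ and $L=4(1+1/\tau)$. From any history, consider the event that $Z$ later rises by at least $b$. Since $e^{Z_t}$ is a behavioral martingale, this event has behavioral probability at most $e^{-b}$. By Lemma A.3, its probability under $\pi^\Phi$ is at most $1/e$.

When such a rise is first completed, its size is at most $b+1/\tau\le L$. Restarting at each completion gives $\mathbb P_\Phi(Z_H>jL)\le e^{-j}$. Hence
$$\mathbb E_\Phi D\le e^{-j}+e^{jL}\,\mathbb E_bD.$$
Take $j=\lceil\log(2/\varepsilon)\rceil$, so that $2/\varepsilon\le e^j\le6/\varepsilon$. □

*Proof of the upper bound in Theorem 3.1.* We use a missing-mass argument, as in Rajaraman et al. (2020). Compute $\hat V$ by the gated recursion, using the recorded reward and successor at observed pairs and $\hat Q=0$ at all other pairs. Monotonicity and (1) give
$$0\le V^\Phi(s)-\hat V(s)\le\langle\pi^\Phi_s,Q^\Phi_s-\hat Q_s\rangle.$$
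The error at $s_0$ is therefore at most $\mathbb E_\Phi D$, where $D$ indicates that an episode uses an unobserved pair.

Write $\mu(s,a)=\mu(s)\pi^b(a|s)$. The mean of $\mathbb E_bD$ over the data is at most
$$\sum_{s,a}\mu(s,a)(1-\mu(s,a))^n\le\frac{S|\mathcal A|}n.$$
Markov's inequality and Lemma B.2 show that $n\ge3S|\mathcal A|/\delta(\varepsilon)$ suffices. □

*Proof of Theorem 3.2(i) and of (3).* It suffices to treat $\varepsilon=\varepsilon_k$. Since $f$ and $\pi^b$ are known, so is $\mu$.

**Step 1: stronger regularization at rare states.** Define
$$B=\frac S{\delta(\varepsilon/3)},\qquad \kappa(s)=\min\{1,B\mu(s)\},\qquad \lambda(s)=\frac{\kappa(s)}{\tau_s}.$$
Then $V^\lambda\le V^\Phi$. For the other direction, insert $\nu=\kappa(s)\pi^\Phi_s+(1-\kappa(s))\pi^b_s$ in (1). By convexity, its penalty is at most $\tau_sD_{KL}(\pi^\Phi_s\|\pi^b_s)$. Using $Q^\lambda\ge0$ and $Q^\Phi\le1$, we obtain
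$$V^\Phi(s)-V^\lambda(s)\le1-\kappa(s)+\kappa(s)\langle\pi^\Phi_s,Q^\Phi_s-Q^\lambda_s\rangle.$$
Thus $V^\Phi(s_0)-V^\lambda(s_0)\le\mathbb E_\Phi D$, where $D=1-\prod_t\kappa(s_t)$. Moreover,
$$\mathbb E_bD\le\sum_s\mu(s)(1-\kappa(s))\le S/B.$$
By Lemma B.2, the difference of the values is at most $\varepsilon/3$.

By Theorem 2.1(i), truncating the series for $V^\lambda(s_0)$ after $v_k$ costs at most another $\varepsilon/3$. It remains to estimate a sum of at most $C_kH^{k-1}$ terms of the form (2).

**Step 2: splicing episodes.** Split $kn$ episodes into $k$ batches of size $n$. Fix one term (2), and let $\omega_l$ be an episode from batch $l$, for $l\le j$. Define the symmetric kernels
$$\mathcal K_l(\omega,\omega')=\sum_{s\in\mathcal S_{t_l}}\frac{\lambda(s)}{\mu(s)}\,\mathbb 1\{\omega\text{ and }\omega'\text{ both visit }s\}.$$
They satisfy
$$0\le\mathcal K_l\le B/\tau,\qquad \mathbb E_{\omega'}\mathcal K_l(\omega,\omega')\le1/\tau. \tag{10}$$

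If all $\mathcal K_l(\omega_{i_l},\omega_l)$ are nonzero, set $\xi_1=\omega_1$. Let $\xi_l$ follow $\xi_{i_l}$ before time $t_l$ and $\omega_l$ from time $t_l$ on. These are valid episodes, because $t_l\ge t_{i_l}$ implies that $\xi_{i_l}$ and $\omega_{i_l}$ have the same state at time $t_l$. All their rewards have been observed. Put
$$\psi=F(\xi_1,\dots,\xi_j)\prod_{l=2}^j\mathcal K_l(\omega_{i_l},\omega_l),$$
and put $\psi=0$ if some kernel vanishes.

Weighting $\omega_l$ by $\mathbb 1\{\omega_l\text{ visits }s\}/\mu(s)$ conditions it to visit $s$. Its remainder is then an independent behavioral continuation. Applying this for $l=2,\dots,j$ shows that $\mathbb E\psi$ equals (2). We estimate (2) by the average $\bar\psi$ over all $n^j$ choices of episodes.

**Step 3: variance.** We use the decomposition of Hoeffding (1948). Consider two summands whose episode indices agree exactly on $I\subseteq\{1,\dots,j\}$. They are independent if $I$ is empty. Otherwise their covariance is at most $\mathbb E\big[(\mathbb E[\psi\mid\omega_I])^2\big]$. The fraction of such pairs is at most $n^{-|I|}$.

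The edges $\{i_l,l\}$ form a tree. Root it at a vertex of $I$, and delete the edge above each other vertex of $I$. Each remaining component contains exactly one vertex of $I$. Bound the $|I|-1$ deleted kernels by the first inequality in (10). Then integrate out the vertices outside $I$, from the leaves inward, using the second inequality. This gives
$$|\mathbb E[\psi\mid\omega_I]|\le C_kB^{|I|-1}.$$
The same integration without deletions gives $\mathbb E|\psi|\le C_k$. Each covariance is therefore at most $C_kB^{|I|-1}$, and
$$\operatorname{Var}\bar\psi\le C_k\sum_{i=1}^k\frac{B^{i-1}}{n^i}\le C_k\Big(\frac1n+\frac{B^{k-1}}{n^k}\Big).$$

By the triangle inequality in $L^2$, the sum over all terms has variance at most $C_kH^{2k-2}(n^{-1}+B^{k-1}n^{-k})$. Since $B\le C_kS$, this is at most $\varepsilon^2/27$ once $n\ge C_k(H^{2k}+H^2S^{1-1/k})$. Chebyshev's inequality bounds the sampling error by $\varepsilon/3$ with probability at least $2/3$. This proves (i).

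Finally, as $\varepsilon\to0$, the smallest $k$ allowed in (i) and the largest $k$ allowed in (ii) are both $(1+o(1))\log(1/\varepsilon)/\log(1/\rho)$. This gives (3). □

*Proof of Corollary 3.1.* Prepend a state with behavior $p$ to a hard instance of value $V$. Let action $a$ enter the instance, and let the other actions enter the reward-free chain. From $n$ episodes of the old instance one can simulate $n$ episodes of the new one. The gated probability of $a$ at the new initial state is
$$\frac{p(a)e^{V/\tau}}{p(a)e^{V/\tau}+1-p(a)}.$$
Its derivative in $V$ is at least $c$ on $[0,1]$. An estimate of this probability to accuracy $c\varepsilon$ therefore gives an estimate of $V$ to accuracy $\varepsilon$. □

*Proof of Corollary 3.2.* Apply Theorem 2.1 with $\lambda(s)=1/\tau_s$ and truncate after $v_k$. The truncation error is at most $\varepsilon_k/3$. Because transitions are deterministic, the learner can generate any pattern of size $j\le k$ in $j$ episodes by replaying action prefixes.

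Choose one of the $T\le C_kH^{k-1}$ terms (2) uniformly, generate its pattern, and multiply the integrand by $T$. This is an unbiased estimate of $v_1+\dots+v_k$, bounded by $C_kH^{k-1}$. Averaging $C_kH^{2k-2}$ independent copies and applying Chebyshev's inequality proves the claim. □
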